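# How many auxiliary parameters does the Poisson transform need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson transform writes the log-likelihood of $n$ non-IID observations from an unnormalised model as a maximum over $n$ auxiliary parameters. The resulting objective can be estimated without bias from one evaluation of the energy at a random reference point. We study all objectives that have $r$ auxiliary parameters and an unbiased estimator using at most $k$ such evaluations, for fixed data and in the worst case over models. Among objectives that are locally Lipschitz in the auxiliary parameters, the likelihood can be recovered exactly if and only if $kr\ge n$. We then turn to approximations, assuming bounded log-weights and auxiliary parameters that can be chosen continuously in the model. When $k+1$ is prime, we determine the smallest error, which is proportional to $(n-kr)_+$, up to a factor that depends only on the bound on the weights. When the normalisation function has Hölder smoothness $s$ and the contexts are well spread in dimension $d$, the smallest error is of order $nr^{-(k+1)s/d}$ for every fixed $k$, as long as $r$ is below the resolution of the design. The semi-parametric Poisson transform is therefore rate-optimal for $k=1$, and can be improved upon for every $k\ge2$.

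---

An unnormalised model for $n$ non-IID observations comes with $n$ intractable normalisation constants. The Poisson transform of Barthelmé and Chopin (2015) takes these constants out from under the logarithm, so that the objective and its gradient can be estimated without bias. The price is one auxiliary parameter per observation. Barthelmé and Chopin propose to lower that price by treating the auxiliary parameters as the values of a smooth function.

One could hope for more. A different transform, perhaps one that combines several reference points, might recover the likelihood with only a few auxiliary parameters. We determine how far this is possible.

In Section 2 we show that a lossless transform with $k$ reference points per estimate, and locally Lipschitz in its auxiliary parameters, needs $\lceil n/k\rceil$ of them, and that this number suffices. In Section 3 we allow an error, and give lower and upper bounds with and without smoothness. These require bounded log-weights and a continuous choice of the auxiliary parameters. In Section 4 we ask only for the maximum likelihood estimate. Methods whose solution is unique and continuous in the model then still need $k(r+1)>n/16$.

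## 1 Relationship to prior work

The Poisson transform extends the multinomial-Poisson transform of Baker (1994). Theorem 2 of Barthelmé and Chopin (2015) is the case $k=1$, $r=n$ of our upper bound, and their Corollary 3 is the semi-parametric version. The same trade-off has since become prominent in contrastive learning. Yuan et al. (2022) store one running normaliser per example. Wei et al. (2025) use the same variational identity as the Poisson transform and replace the $n$ auxiliary parameters with a neural network. Wang and Yang (2025) prove lower bounds for related compositional problems, but these count oracle calls within a scheme that already has one auxiliary variable per term.

Noise-contrastive estimation (Gutmann and Hyvärinen, 2012; Riou-Durand and Chopin, 2018) does not aim to reproduce the likelihood with finitely many reference points. Its ranking variant needs no auxiliary parameter and is consistent for well-specified models (Ma and Collins, 2018). Our results concern the stronger property that the Poisson transform has: it agrees with the likelihood on every dataset.

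The closest lower bounds come from property elicitation. Frongillo and Kash (2021) bound the dimension of a parameter when the loss sees one observation. Casalaina-Martin et al. (2017) introduce the trade-off between dimension and number of observations, and bound the latter when the dimension is one. From that paper we take two ideas: expected losses are polynomials, and level sets can be compared through mixtures with equal moments. We know of no earlier lower bound for the likelihood in which both $k$ and $r$ may be large.

Several other tools are borrowed. Moment matching is standard in functional estimation (Lepski et al., 1999). DeVore et al. (1989) apply the Borsuk–Ulam theorem to continuously chosen parameters, and our configuration space comes from necklace splitting (Alon, 1987). Taylor expansions are used for unbiased estimation by Chopin et al. (2024), and odd-order expansions are used as variational bounds by Bamler et al. (2017).

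## 2 Lossless transforms

### 2.1 Background on the Poisson transform

We fix observations $y_1,\dots,y_n$ and distinct *contexts* $x_1,\dots,x_n$. The contexts may be covariates, or $x_t=y_{t-1}$ in a Markov chain. A model is a family $p_\theta(y|x)\propto\exp f_\theta(y|x)$. Given a non-atomic reference kernel $q$, write

$$
w_\theta(y|x)=\frac{\exp f_\theta(y|x)}{q(y|x)},\qquad \chi_\theta(x)=-\log \mathbb E_{q(\cdot|x)}\,w_\theta(\cdot|x),\qquad Z_t(\theta)=e^{-\chi_\theta(x_t)}.
$$

With $D(\theta)=\sum_t f_\theta(y_t|x_t)$, the log-likelihood is $\mathcal L(\theta)=D(\theta)-\sum_t\log Z_t(\theta)$. Up to an additive constant, its Poisson transform is

$$
\mathcal M_1(\theta,\nu)=D(\theta)+\sum_{t=1}^n\{\nu_t+1-e^{\nu_t}Z_t(\theta)\},\tag{2.1}
$$

and $\max_\nu \mathcal M_1(\theta,\nu)=\mathcal L(\theta)$.

A *call* at index $t$ draws a fresh $y\sim q(\cdot|x_t)$ and returns the function $\theta\mapsto w_\theta(y|x_t)$. A quantity has *order* $k$ if it is the expected output of a randomised algorithm that makes at most $k$ calls. The algorithm is the same for all models and may choose its indices adaptively. It is given $\theta$, $\nu$, the data, and the energies at the data points.

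A *transform* of order $k$ and dimension $r$ is a function $\mathcal M(\theta,\nu)$ of order $k$, where $\nu$ ranges over a set $N\subset\mathbb R^r$. It is *lossless* if $\max_{\nu\in N}\mathcal M(\theta,\nu)=\mathcal L(\theta)$.

Any polynomial of degree $k$ in $Z_1,\dots,Z_n$ has order $k$: pick a monomial at random, multiply independent weights, and rescale. Thus (2.1) has order 1. So does the expected logistic objective of noise-contrastive estimation, while the expected ranking objective with $k$ negatives has order $k$. Appendix C treats calls that also reveal $y$.

### 2.2 Two-level models

All our lower bounds use the following one-parameter exponential families. Let $w_\theta(y|x)=e^{\theta S(y|x)}$ with $S=\pm1$, and let $u_t\in(-1,1)$ be the mean of $S(\cdot|x_t)$ under $q(\cdot|x_t)$. Then

$$
Z_t(\theta)=\cosh\theta+u_t\sinh\theta .
$$

We vary $u\in(-1,1)^n$ and hold the signs $S(y_t|x_t)$ at the data points fixed.

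**Lemma 1.** *On two-level models, a quantity of order $k$ is a polynomial in $u$ of degree at most $k$.*

*Proof.* Given its internal randomness, the algorithm is a binary tree of depth at most $k$. The probability of a leaf is a product of at most $k$ factors $(1\pm u_t)/2$. Now average over the internal randomness. The coefficients are integrable because at $u=0$ every leaf has probability at least $2^{-k}$. ∎

### 2.3 The minimal number of auxiliary parameters

**Theorem 2.** *For all $n,k\ge1$ there is a transform of order $k$ and dimension $\lceil n/k\rceil$ that is lossless for all models.*

*Conversely, let $\mathcal M$ have order $k$ and dimension $r$, and be locally Lipschitz in $\nu$. Suppose that, for a single $\theta\neq0$, it is lossless on the two-level models with $u$ in some non-empty open set. Then $kr\ge n$.*

*Proof.* Split $\{1,\dots,n\}$ into $\lceil n/k\rceil$ blocks $I$ of size at most $k$, and set

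$$
\mathcal M(\theta,\nu)=D(\theta)+\sum_I\Big\{\nu_I+1-e^{\nu_I}\prod_{t\in I}Z_t(\theta)\Big\}.\tag{2.2}
$$

The maximum is reached at $\nu_I=-\sum_{t\in I}\log Z_t(\theta)$ and equals $\mathcal L(\theta)$. For the converse, see Appendix A. ∎

Three comments follow. First, the case $k=1$ is elementary. A maximum of affine functions that equals $-\sum_t\log Z_t$ must include all its tangent planes, and these form an $n$-dimensional family. For $k\ge2$ a single polynomial can touch the graph along a large curved set, as in (2.2). The work lies in bounding the dimension of that set.

Second, the lower bound needs no concavity, so it covers normalisation functions given by neural networks. Insisting on concavity costs nothing, since (2.2) is jointly concave in $(\theta,\nu)$ for exponential families.

Third, smoothness of $\chi_\theta$ does not help. Every $u$ close enough to zero is interpolated by a smooth function of $x$ with arbitrarily small Hölder norm, and the theorem applies to that neighbourhood of zero. A transform with fewer than $n/k$ parameters can only be an approximation.

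## 3 Approximate transforms

In this section $\Theta=[-C,C]$, and we consider models with $|\log w_\theta|\le C$. This class contains the two-level models. The upper bounds hold for any parameter space.

A transform has *error at most* $e$ on a class of models if, for every $\theta$:

1. $\mathcal M(\theta,\nu)\le\mathcal L(\theta)+e$ for all $\nu\in N$ and all models in the class;
2. $\mathcal M(\theta,\hat\nu)\ge\mathcal L(\theta)-e$ for some $\hat\nu\in N$ that depends continuously on the model.

Continuity refers to the total variation distance between the answers to a call at each $t$, with the energies at the data points held fixed. For two-level models it means continuity in $u$.

Some such condition is needed. If we restrict $\nu$ in (2.1) to a curve that passes close to every point of $[-C,C]^n$, then $r=1$ and the maximum is as close to $\mathcal L$ as we like.

The condition is automatic in the concave case. Suppose that $N$ is convex, $\mathcal M$ is concave in $\nu$, and $|\sup_\nu\mathcal M-\mathcal L|<e$ on two-level models. By Lemma 1, each $u$ has a neighbourhood on which a single $\nu$ satisfies the inequality in condition 2. A partition of unity combines these values into a continuous $\hat\nu$.

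### 3.1 Approximating the likelihood: general case

Let $e(k,r)$ be the infimum of the errors of transforms of order $k$ and dimension at most $r$, on the class of all models with $|\log w_\theta|\le C$. Put $\tau=\tanh(C/2)$.

**Theorem 3.** *For every $k\ge1$, every $r\ge0$ and every prime $p>k$,*

$$
\frac{2\tau^p}{p}\,\{n-(p-1)r\}\;\le\; e(k,r)\;\le\;\frac1{1-\tau}\,\frac{2\tau^{k+1}}{k+1}\,(n-kr)_+ .
$$

*The lower bound already holds on two-level models.*

*Proof.* Any $z\in[e^{-C},e^C]$ can be written as $\cosh C+\sinh C\cos\phi=\cosh^2(C/2)\,|1+\tau e^{i\phi}|^2$. Hence

$$
\log z=2\log\cosh(C/2)-2\sum_{j\ge1}\frac{(-\tau)^j}{j}\cos j\phi .
$$

Truncating at $j=k$ gives a polynomial of degree $k$ in $z$, with error at most $2\tau^{k+1}/\{(k+1)(1-\tau)\}$. Treat $\min(kr,n)$ of the constants as in (2.2), and use this polynomial for the others. For the lower bound, see Appendix B.2. ∎

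When $k+1$ is prime, the two bounds agree up to the factor $1-\tau$, for all $n$ and $r$. Up to this factor, nothing improves on using each auxiliary parameter to remove the error of $k$ observations.

Russian roulette estimators (Lyne et al., 2015) avoid a fixed order by making a random number of calls. The theorem constrains them too.

**Corollary 4.** *Let $\mathcal M$ have $r$ auxiliary parameters and satisfy conditions 1 and 2 with $e=0$ on two-level models. Suppose that $\mathcal M-D$ has an unbiased estimator $\Psi$ that makes a random number $T$ of calls, with $\mathbb E\Psi^2\le B^2n^2$ for all $(\theta,\nu,u)$. Then, for every prime $p$ with $2(p-1)r\le n$,*

$$
\sup_{\theta,\nu,u}\mathbb P(T\ge p)\ge\Big(\frac{\tau^p}{pB}\Big)^2 .
$$

*Proof.* The transform $D+\mathbb E[\Psi\mathbf 1\{T<p\}]$ has order $p-1$. By the Cauchy–Schwarz inequality, its error is at most $Bn\sup\mathbb P(T\ge p)^{1/2}$. By Theorem 3, this is at least $n\tau^p/p$. ∎

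### 3.2 Approximating the likelihood: smooth case

The semi-parametric approach rests on $\chi_\theta$ being smooth. Let the contexts lie in $[0,1]^d$, and let $\|\cdot\|_s$ be the Hölder norm of order $s>0$. It controls the derivatives up to order $\lceil s\rceil-1$, and the Hölder constant of the highest ones with exponent $s-\lceil s\rceil+1$. Fix $R>C$. Define $e_s(k,r)$ like $e(k,r)$, but on the models that also satisfy $\|\chi_\theta\|_s\le R$ for all $\theta$.

**Theorem 5.** *Assume that every cube in $[0,1]^d$ of volume $V\ge V_0$ contains at least $\kappa nV$ contexts, where $\kappa>0$. There are positive constants $c_0,c_1,c_2$, depending only on $(k,s,d,C,R,\kappa)$, such that*

$$
c_1\,n\,r^{-(k+1)s/d}\le e_s(k,r)\le c_2\,n\,r^{-(k+1)s/d}\qquad\text{for }1\le r\le c_0/V_0 .
$$

*The upper bound holds for arbitrary contexts and all $r\ge1$.*

*Proof.* See Appendix B.3. ∎

For a regular grid, $V_0$ is of order $1/n$, so the theorem covers all $r$ up to a constant fraction of $n$. No primality assumption is needed.

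For odd $k$, an optimal transform is obtained by restricting $\nu_t=\nu(x_t)$ to piecewise polynomials in

$$
\begin{aligned}
\mathcal M_k(\theta,\nu)&=D(\theta)+\sum_{t=1}^n\Big\{\nu_t+\sum_{j=1}^k\frac{(1-e^{\nu_t}Z_t(\theta))^j}{j}\Big\}\\
&=\mathcal L(\theta)+\sum_{t=1}^n\int_0^{\nu_t-\chi_\theta(x_t)}(1-e^y)^k\,dy .
\end{aligned}\tag{3.1}
$$

The two expressions agree at $\nu_t=\chi_\theta(x_t)$ and have the same derivatives in $\nu$. For odd $k$, the second shows that $\mathcal M_k$ is concave in $\nu$ and bounded above by $\mathcal L$.

For $k=1$ this is the semi-parametric Poisson transform. No other function space, and no other objective of order 1, has a better rate. With $k=3$, the same order of error is reached with the square root of the number of basis functions.

## 4 Application to maximum likelihood estimation

A method might distort the likelihood and still return its maximiser. It might also solve equations that do not come from any objective. For example, a scheme with running normalisers solves $\nu_t=Z_t(\theta)$ and $D'(\theta)=\sum_tZ_t'(\theta)/\nu_t$, all of which have order 1.

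Take $\Theta=\mathbb R$ and the two-level models with $|u_t|\le\tanh A$, where $A\ge1$. If $\bar S$ is the mean of the signs at the data points, then

$$
\mathcal L'(\theta)=n\bar S-\sum_{t=1}^n m(\theta,u_t),\qquad m(\theta,u)=\tanh(\theta+\operatorname{artanh}u).\tag{4.1}
$$

This is a logistic model with offsets in $[-A,A]$. When both signs occur in the data, the maximum likelihood estimate $\hat\theta$ exists and is unique.

**Theorem 6.** *Suppose that, for all data containing both signs, $(\tilde\theta,\tilde\nu)\in\mathbb R\times N$ depends continuously on $u$, where $N\subset\mathbb R^r$. Suppose also that it is either*

*(a) the unique maximiser of a transform of order $k$, or*

*(b) the unique solution of a system of equations $g_j(\theta,\nu)=0$, with each $g_j$ of order $k$.*

*If $16k(r+1)\le n$, then for some data and some $u$,*

$$
|\tilde\theta-\hat\theta|\ge\tfrac12\max\{33^{-4k},\;A-\log(32k)\}.
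$$

*Proof.* See Appendix B.4. ∎

The first term shows that, for fixed $k$, the discrepancy does not vanish as $n$ grows. The second shows that it can be large. By (4.1), the estimate $\operatorname{artanh}\bar S$, which makes no calls at all, is within $A$ of $\hat\theta$. When $A$ is much larger than $\log k$, the methods in the theorem improve on this worst case by a factor of about two at most. In contrast, (2.2) returns $\hat\theta$ exactly.

## 5 Discussion

The $n$ auxiliary parameters of the Poisson transform can be traded against reference points at the rate $kr=n$, and at no better rate. Smoothness of the normalisation function does not change this, but it does allow good approximations, whose order grows with $k$.

Our bounds are worst-case statements for fixed data. They do not give the statistical efficiency of a method under a well-specified model. The upper bounds also ignore variance, which for (2.2) can grow exponentially with $k$. We have not found the sharp form of Theorem 3 when $k+1$ is composite, nor the best constants in Theorem 6.

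## Appendix A. The lower bound for lossless transforms (Theorem 2)

**Lemma 7.** *Let $Q_1,\dots,Q_n$ be polynomials on $\mathbb C^n$ of degree at most $k-1$. Every irreducible component of*

$$
\{z\in\mathbb C^n:\ z_tQ_t(z)=1\text{ for all }t\}
$$

*has codimension at least $n/k$.*

*Proof.* Suppose that a component $X$ has codimension $c$ with $ck<n$. Let

$$
E=\{(\pi(1),\dots,\pi(n)):\ \pi\text{ a complex polynomial of degree at most }c\}.
$$

This subspace has dimension $c+1$, and its non-zero vectors have at most $c$ zero coordinates. By compactness of its unit sphere, there is $\gamma>0$ such that every $v\in E$ has at least $n-c$ coordinates with $|v_t|\ge\gamma\|v\|$.

Take $z^0\in X$. By the affine dimension theorem, $X\cap(z^0+E)$ has dimension at least $(n-c)+(c+1)-n=1$. It therefore contains an irreducible affine curve $\Gamma$, which is closed and unbounded.

Let $z\in\Gamma$ with $\|z\|$ large. At least $n-c$ coordinates of $z$ have modulus at least a constant times $\|z\|$. The others satisfy $|z_t|=1/|Q_t(z)|$, which is at least a constant times $\|z\|^{-(k-1)}$. Hence

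$$
\Big|\prod_tQ_t(z)\Big|=\prod_t|z_t|^{-1}=O\big(\|z\|^{-(n-c)+c(k-1)}\big)=O\big(\|z\|^{ck-n}\big)\longrightarrow0 .
$$

A polynomial on an irreducible affine curve is either constant or takes all but finitely many complex values. So $\prod_tQ_t$ is constant on $\Gamma$, and the constant is zero. This contradicts $z_tQ_t(z)=1$. ∎

We can now prove the theorem. Since $\theta\ne0$, we may use $z_t=Z_t(\theta)$ as affine coordinates in place of $u_t$. Let $U$ be the open set of $z$ on which $\mathcal M$ is lossless. By Lemma 1, $P_\nu=\mathcal M(\theta,\nu)-D(\theta)$ belongs to the space $\mathcal P$ of real polynomials in $z$ of degree at most $k$. Its coefficients are linear functions of its values at finitely many points, so $\nu\mapsto P_\nu$ is locally Lipschitz.

For each $z\in U$ there is a $\nu$ such that $P_\nu+\sum_t\log z_t$ attains its maximum over $U$, namely zero, at $z$. The gradient vanishes there, so $(P_\nu,z)$ belongs to the algebraic set

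$$
\mathcal X=\{(P,z)\in\mathcal P\times\mathbb R^n:\ z_t\,\partial_tP(z)=-1\text{ for all }t\}.
$$

The real points of a complex variety have real dimension at most its complex dimension. By Lemma 7, every fibre of $\mathcal X$ over $\mathcal P$ thus has dimension at most $n-n/k$.

We use the $C^1$ cell decomposition theorem (van den Dries, 1998, Chapter 7). It writes a semialgebraic subset of $\mathcal P\times\mathbb R^n$ as a finite union of cells

$$
\{(P,h(P,v)):\ P\in\mathcal B,\ v\in(0,1)^j\},
$$

where $\mathcal B\subset\mathcal P$, the map $h$ is the restriction of a $C^1$ map, and $j$ is the dimension of the fibres of the cell. For the cells of $\mathcal X$ we have $j\le n-n/k$.

It follows that $U$ is covered by the images of finitely many locally Lipschitz maps $(\nu,v)\mapsto h(P_\nu,v)$, each defined on a subset of $\mathbb R^{r+j}$. If $r<n/k$, then $r+j<n$ and all these images have Lebesgue measure zero. This is impossible because $U$ is open and non-empty. ∎

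## Appendix B. Proofs for approximate transforms

### B.1 Two intermediate results

Let $p$ be a prime, $\omega=e^{2\pi i/p}$, and $\mathbb D$ the closed unit disc.

**Lemma 8.** *For every continuous $h:\mathbb D^n\to\mathbb R^m$ there is a $v\in\mathbb D^n$ such that*

$$
h(v)=h(\omega v)=\dots=h(\omega^{p-1}v),
$$

*with $v_t^p\in[0,1]$ for all $t$, and $v_t^p=1$ for all but at most $(p-1)m$ indices $t$.*

*Proof.* The case $m=0$ is trivial. Otherwise we use Dold's theorem: there is no equivariant continuous map from an $\ell$-connected $\mathbb Z_p$-space to a free $\mathbb Z_p$-complex of dimension at most $\ell$ (Dold, 1983; Matoušek, 2003, Section 6.2).

Let $K=(p-1)m$, and let $E$ be the join of $K+1$ copies of $\mathbb Z_p$, which is $(K-1)$-connected. A point of $E$ describes a partition of $[0,n]$ into $K+1$ consecutive intervals, possibly empty, with a colour in $\mathbb Z_p$ for each non-empty one. The group acts by shifting the colours. Let $a_{tj}$ be the length of the part of $[t-1,t]$ that has colour $j$, and put

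$$
v_t=\sum_{j\in\mathbb Z_p}(2a_{tj}-1)_+\,\omega^j .
$$

At most one term is non-zero, so $v_t^p\in[0,1]$. Moreover $v_t^p=1$ unless one of the $K$ cuts falls in $(t-1,t)$. The vector $v$ is a continuous function on $E$, and shifting the colours multiplies it by $\omega$.

Suppose that the values $h(\omega^jv)$ are never all equal on $E$. Subtracting their mean and normalising gives an equivariant map from $E$ to the unit sphere of $\{(h_j)\in(\mathbb R^m)^p:\sum_jh_j=0\}$. This sphere has dimension $K-1$, and cyclic shifts act freely on it because $p$ is prime. That contradicts Dold's theorem. ∎

Call an index *full* if $v_t^p=1$. Given such a $v$ and an amplitude $a\in(0,1)$, consider the two-level models

$$
u(\phi)=-a\operatorname{Re}(e^{i\phi}v).
$$

The *even polygon* consists of the $p$ models with $\phi=2j\pi/p$, and the *odd polygon* of those with $\phi=(2j+1)\pi/p$. We write $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_1$ for the averages over them.

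For $\theta>0$, define $\rho_t\in[0,1)$ by

$$
\frac{2\rho_t}{1+\rho_t^2}=b_t:=a|v_t|\tanh\theta .
$$

Note that $\rho_t\ge b_t/2$ and $d\rho_t/db_t\ge1/2$.

**Lemma 9.** *A polynomial in $u$ of degree less than $p$ has the same average over both polygons. Moreover,*

$$
\langle\log Z_t\rangle_0=\lambda_t+\frac2p\log(1-\rho_t^p),\qquad
\langle\log Z_t\rangle_1=\lambda_t+\frac2p\log(1+\rho_t^p),
$$

*where $\lambda_t=\log\cosh\theta-\log(1+\rho_t^2)$ is the average of $\log Z_t$ over all $\phi$. In particular,*

$$
\langle\mathcal L(\theta)\rangle_0-\langle\mathcal L(\theta)\rangle_1=\frac4p\sum_{t=1}^n\operatorname{artanh}(\rho_t^p).\tag{B.1}
$$

*Proof.* Along $u(\phi)$, the polynomial becomes a trigonometric polynomial of degree less than $p$. Both averages equal its constant term.

With $\alpha=\phi+\arg v_t$ (any value if $v_t=0$), we have

$$
Z_t=\cosh\theta\,(1-b_t\cos\alpha)=e^{\lambda_t}\,|1-\rho_te^{i\alpha}|^2 .
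$$

If $v_t\neq0$, then $e^{i\alpha}$ runs through the $p$-th roots of $1$ on the even polygon, and through those of $-1$ on the odd polygon. The corresponding products of $1-\rho_te^{i\alpha}$ are $1-\rho_t^p$ and $1+\rho_t^p$. Finally, $\log|1-\rho_te^{i\alpha}|$ has mean zero over the circle. ∎

### B.2 The general case (Theorem 3)

Take $\theta=C$ and a transform with error at most $e$. Apply Lemma 8 to $h(v)=\hat\nu(-a\operatorname{Re}v)$. Then $\hat\nu$ takes a single value $\nu^\star$ on the even polygon, and at least $n-(p-1)r$ indices are full. Using condition 2, then Lemmas 1 and 9, then condition 1, we get

$$
\langle\mathcal L\rangle_0-e\le\langle\mathcal M(C,\nu^\star)\rangle_0=\langle\mathcal M(C,\nu^\star)\rangle_1\le\langle\mathcal L\rangle_1+e .\tag{B.2}
$$

All terms in (B.1) are non-negative. The full indices share a common value $\rho$ of $\rho_t$, so

$$
2e\ge\frac4p\,\{n-(p-1)r\}\,\rho^p .
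$$

As $a\uparrow1$ we have $\rho\to\tanh(C/2)=\tau$, which gives the result. ∎

### B.3 The smooth case (Theorem 5)

*Lower bound.* To reach the exponent $k+1$ for every $k$, we use two frequencies instead of one.

Fix a prime $p>k(k+1)$, and let $J$ be the least integer with $J^d\ge2(p-1)r$. Divide $[0,1]^d$ into $J^d$ equal cubes. In cube $l$, place a rescaled copy $\beta_l$ of a fixed smooth bump, with values in $[0,1]$, supported inside the cube and equal to one on the concentric cube of half the side. For $v\in\mathbb D^{J^d}$ put

$$
g_l^\pm(v)=\tfrac12\operatorname{Re}(v_l\pm v_l^k),\qquad
u_v^\pm(x)=-\varepsilon\sum_l\beta_l(x)\,g_l^\pm(v),\qquad\varepsilon=c_3J^{-s}.
$$

Then $\|u_v^\pm\|_s=O(c_3)$. The corresponding two-level models have $\chi_\theta=-\log\cosh\theta-\log(1+u_v^\pm\tanh\theta)$. Since $R>C$, they belong to our class when $c_3$ is small.

Take $\theta=C$ and apply Lemma 8 to $h(v)=\hat\nu(u_v^+)$. We obtain a $v$ with at least $J^d/2$ full indices, such that $\hat\nu$ is constant on the models $u^+_{\omega^jv}$. Write $\langle\cdot\rangle_\pm$ for the averages over $u^\pm_{\omega^jv}$, $j\in\mathbb Z_p$.

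Consider a monomial of degree at most $k+1$ in the variables

$$
g_l^\pm=\tfrac14\big(v_l+\bar v_l\pm v_l^k\pm\bar v_l^k\big),
$$

and expand it. Suppose that a term has $i,i',j,j'$ factors of the four respective types. Its sign is $(\pm1)^{j+j'}$, and $v\mapsto\omega v$ multiplies it by $\omega^{i-i'+k(j-j')}$. The exponent is smaller than $p$ in modulus, so the term survives averaging only if $i-i'=-k(j-j')$.

If $j=j'$, the term is the same for both signs. If $j\ne j'$, survival forces degree $k+1$, with $(i,i',j,j')=(k,0,0,1)$ or $(0,k,1,0)$. Hence the two averages agree on polynomials of degree at most $k$, while

$$
\langle g_l^{k+1}\rangle_+-\langle g_l^{k+1}\rangle_-=(k+1)\,4^{-k}|v_l|^{2k}.
$$

Let $\eta=\varepsilon\tanh C$, and let $l(t)$ be the cube containing $x_t$. Up to a term that does not depend on $u$, we have $\mathcal L(C)=\sum_t\sum_{j\ge1}\{\eta\,\beta_{l(t)}(x_t)\,g_{l(t)}\}^j/j$. Therefore

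$$
\langle\mathcal L\rangle_+-\langle\mathcal L\rangle_-=4^{-k}\eta^{k+1}\sum_t\beta_{l(t)}(x_t)^{k+1}|v_{l(t)}|^{2k}+O(n\eta^{k+2}).
$$

For $c_0$ small we have $(2J)^{-d}\ge V_0$, so the sum is at least $(J^d/2)\,\kappa n(2J)^{-d}=2^{-d-1}\kappa n$. For $c_3$ small, the remainder is at most half the main term. As in (B.2), the left-hand side is at most $2e$. Since $J^d=O(r)$, the lower bound follows.

*Upper bound.* For $r$ below any fixed constant we may use $\mathcal M=D$, whose error is at most $Cn$. Otherwise, divide $[0,1]^d$ into a number of equal cubes of order $r$, chosen so that the piecewise polynomials of degree less than $s$ have dimension at most $r$. Let $W\subset\mathbb R^n$ be their restriction to the contexts.

By Auerbach's lemma, a subspace of dimension $m$ of a normed space is the range of a projection of norm at most $m$. Applying this on each cube gives a linear projection $\Pi:\mathbb R^n\to W$ whose operator norm, for the maximum norm, is bounded in terms of $s$ and $d$. Put $\varepsilon=r^{-s/d}$, $\chi=(\chi_\theta(x_t))_t$ and $Z=(Z_t(\theta))_t$. Both $\chi_\theta$ and $e^{-\chi_\theta}$ have bounded Hölder norm, so Taylor's theorem gives

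$$
\|\Pi\chi-\chi\|_\infty=O(\varepsilon),\qquad\|\Pi Z-Z\|_\infty=O(\varepsilon).
$$

For odd $k$, use $\mathcal M_k$ with $N=W$ and $\hat\nu=\Pi\chi$. By (3.1), $\mathcal M_k\le\mathcal L$ everywhere, and $\mathcal M_k(\theta,\hat\nu)\ge\mathcal L-O(n\varepsilon^{k+1})$.

For even $k$, let $N=\{z\in W:\ e^{-C}/2\le z_t\le2e^C\text{ for all }t\}$, which contains $\Pi Z$ when $r$ is large. Put

$$
\mathcal M(\theta,z)=\mathcal M_k(\theta,-\log z)-\Lambda\|z-\Pi Z\|_2^2 .
$$

The penalty is quadratic in $Z$, so this transform has order $k$. At $z=\Pi Z$, (3.1) gives $|\mathcal M-\mathcal L|=O(n\varepsilon^{k+1})$. The first term is Lipschitz in $z$ on $N$, with a constant $H$ that does not depend on the model or on $\theta$. Hence $\mathcal M(\theta,z)\le\mathcal M(\theta,\Pi Z)+H^2/(4\Lambda)$ for all $z\in N$, and it suffices to take $\Lambda$ large. ∎

### B.4 The maximum likelihood estimate (Theorem 6)

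Write $\xi(u)=(\tilde\theta,\tilde\nu)$. Let $\delta$ be the maximum of $|\tilde\theta-\hat\theta|$ over the data signs and over $u$. It is attained, by continuity and compactness.

We first claim that, for any data and any amplitude $a\le\tanh A$, there is a $v$ with at least $n/2$ full indices such that $\xi$ takes a single value on the union of the two polygons. We choose the prime $p$ by Bertrand's postulate.

In case (a), take $k<p\le2k$ and apply Lemma 8 to $h(v)=(\xi(u(0)),\xi(u(\pi/p)))$. Then $\xi$ equals some $\xi_0$ on the even polygon and some $\xi_1$ on the odd one. These are the unique maximisers of $\langle\mathcal M\rangle_0$ and $\langle\mathcal M\rangle_1$. The two functions coincide by Lemma 9, so $\xi_0=\xi_1$.

In case (b), take $2k<p<4k$ and $h(v)=\xi(u(0))$, so that $\xi=\xi_0$ on the even polygon. Along $u(\phi)$, each $g_j(\xi_0)$ is a trigonometric polynomial of degree at most $k$ with $p>2k$ zeros. It vanishes identically, and uniqueness gives $\xi(u(\phi))=\xi_0$ for all $\phi$.

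In both cases at most $4k(r+1)\le n/4$ indices fail to be full, which proves the claim. In both cases also $p<4k$ and $n>4p$. Let $\theta^\star$ be the common value of $\tilde\theta$ on the polygons.

*First bound.* Take $a=1/4$ and data with $\bar S\in[1/2,3/4]$. By (4.1), $\hat\theta$ is within $\operatorname{artanh}(1/4)$ of $\operatorname{artanh}\bar S$, so $\hat\theta\in[0.29,1.23]$. We may assume that $\delta\le0.04$, and then $\theta^\star\in[1/4,3/2]$. At $\theta^\star$, each full index satisfies

$$
\rho_t\ge\frac{\tanh(1/4)}8>\frac1{33},\qquad 2\,\partial_\theta\rho_t\ge\frac1{4\cosh^2(3/2)}>\frac1{33}.
$$

Differentiating (B.1), whose terms are all non-decreasing in $\theta$, gives

$$
\langle\mathcal L'(\theta^\star)\rangle_0-\langle\mathcal L'(\theta^\star)\rangle_1\ge4\sum_t\rho_t^{p-1}\partial_\theta\rho_t\ge n\,33^{-p}.
$$

On the other hand $|\mathcal L''|\le n$, so $|\mathcal L'(\theta^\star)|\le n\delta$ at every vertex. Hence $2\delta\ge33^{-p}\ge33^{-4k}$.

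*Second bound.* Take $a=\tanh A$ and data with $\lceil n/(8p)\rceil$ negative signs. Since $n>4p$,

$$
1-\frac1{2p}<\bar S\le1-\frac1{4p}.
$$

Each full index has $u_t=-a$ at one vertex of the even polygon, and there $m(A,u_t)=0$. As $m\le1$ always, $\langle\mathcal L'(A)\rangle_0\ge n\bar S-n+n/(2p)>0$. So $\hat\theta>A$ at some vertex of the even polygon.

On the odd polygon, Lemma 9 gives $\langle m(\theta,u_t)\rangle_1\ge\partial_\theta\lambda_t$ for $\theta>0$. The right-hand side is the average of $m(\theta,a|v_t|\cos\phi)$ over $\phi$. The function

$$
u\mapsto m(\theta,u)=\frac{\tanh\theta+u}{1+u\tanh\theta}
$$

is concave on $[-1,1]$, so this average can only decrease when $a|v_t|$ is replaced by 1. In that case $\lambda_t=2\log\cosh(\theta/2)$. Therefore $\langle m(\theta,u_t)\rangle_1\ge\tanh(\theta/2)$ for every $t$.

At $\theta=\log(8p)$ we have $\tanh(\theta/2)=1-2/(8p+1)>\bar S$, so $\langle\mathcal L'(\theta)\rangle_1<0$. Thus $\hat\theta<\log(8p)$ at some vertex of the odd polygon. Both vertices have $\tilde\theta=\theta^\star$, and we conclude that $2\delta\ge A-\log(8p)\ge A-\log(32k)$. ∎

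## Appendix C. Calls that reveal the reference point

Let $q$ be uniform on $[0,1]$, and suppose that a call also reveals $y$. By reweighting, this covers proposal densities that depend on $(\theta,\nu)$. On two-level models, a transform with $k$ calls then has the form

$$
\mathcal M(\theta,\nu)=\sum_{t\in\{1,\dots,n\}^k}\ \sum_{\sigma\in\{\pm1\}^k}\int_{[0,1]^k}\psi_{t,\sigma}(\theta,\nu;y)\prod_{i=1}^k\mathbf 1\{S(y_i|x_{t_i})=\sigma_i\}\,dy .
$$

Assume that $N$ is compact, and that each $\psi_{t,\sigma}$ is Lipschitz in $\nu$ as a map into $L^1$. Assume also that the transform meets its guarantee for every sign function $S$ with the given means $u$. Then the lower bounds of Theorems 2, 3 and 5 remain valid.

To see this, let $S(y|x)=1$ exactly when the fractional part of $Jy$ is less than $(1+u(x))/2$, except at the data points. As the integer $J$ tends to infinity, each integral converges to

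$$
\Big(\int\psi_{t,\sigma}\Big)\prod_{i=1}^k\frac{1+\sigma_iu_{t_i}}2 .
$$

For continuous $\psi$, the convergence is uniform in $u$ by uniform continuity. It is uniform in $(\nu,u)$ in general, because continuous functions are dense in $L^1$ and $\{\psi_{t,\sigma}(\theta,\nu;\cdot):\nu\in N\}$ is compact there.

The limit of $\mathcal M$ is a polynomial in $u$ of degree at most $k$, and is Lipschitz in $\nu$. It is lossless if $\mathcal M$ is. If $\mathcal M$ has error at most $e$, the limit has error at most $e'$ for every $e'>e$, using the choice $\hat\nu$ for a large $J$. Our lower bounds use the order of a transform only through Lemma 1, so they apply to the limit.
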